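# THE COST OF NUMERICAL STABILITY IN LOW-RANK TENSOR ARITHMETIC: LOWER BOUNDS FOR ALL DIVISION-FREE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative refinement of a low-rank approximation has to contract a tensor network and to measure a small residual. We study what these tasks cost when they must be done stably by a program that only adds, subtracts, and multiplies, has no branches, and is exact in the absence of rounding. We use the standard model of floating-point arithmetic and assume that all ranks are at least two. Our main result is that stability brings back the curse of dimensionality. A program for the squared distance between two networks either loses half the digits of a small distance, or performs at least as many multiplications as the full tensor has entries. We also prove that a stable program for contracting a tensor train with $d$ cores has depth at least $\lfloor d/2\rfloor$, whatever its size, which is optimal to within one. On a general graph, the least factor by which a program needs more digits than the cores is the strict bramble number. Finally, for tree networks with arbitrary cores, we bound the error of QR-based orthogonalization and recompression to all orders in the unit roundoff. Orthogonalization thus lowers the cost of an accurate distance between tensor trains from exponential to linear in $d$.

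**Key words.** Tensor networks, numerical stability, lower bounds, mixed precision, iterative refinement, parallel prefix.

**AMS subject classifications.** 65G50, 65F55, 65Y20, 68Q17, 15A69

## 1. Introduction

Tensor formats such as tensor train (TT) [20] and hierarchical Tucker (HT) [11] replace an exponentially large array by a network of small cores. Baboulin, Kaya, Mary, and Robeyns [2] compute such approximations mostly in low precision and then refine them. Their method uses high precision to decompress the current approximation, to measure the residual, and to recompress. Their analysis assumes that the tensor kernels are stable. They leave this assumption open, because stable building blocks need not compose stably [5].

Their method also illustrates a familiar choice. A residual can be measured by forming the full tensor, which is expensive. If it is in factored form, it can be measured through Gram matrices, which needs only matrix products but limits the accuracy to about the square root of the unit roundoff $u$; see [1] for the same effect in rounding. Or its cores can be orthogonalized, as in the recompression of [2]. Low precision hardware is fastest at matrix products, so one would like a formula made of sums and products that is both cheap and accurate. One would also like it to be parallel. Could a better formula, or a few correction steps, provide this?

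Earlier work on tensors analyzes particular algorithms and representations. Fasino and Tyrtyshnikov [8] give error analyses of TT algorithms. Bachmayr and Kazeev [4] and Zhang and Solomonik [22] study the sensitivity of a network to its cores. The closest work is the sequel [3] to [2], which proves the stability of tree network operations under conditions that hold for orthogonalized networks, and derives a stable rounding algorithm.

Results that constrain every algorithm in a class are rarer. Miller [19] showed that a componentwise form of stability forces $n^3$ multiplications for a matrix product. Demmel et al. [7] relate the accurate evaluation of a polynomial to the geometry of its zero set. Exponential lower bounds are known for programs that are forbidden to subtract [13], and division can remove them [9]. Demmel [6] raised the question of a trade-off between parallelism and stability, and Mathias [18] showed that the parallel prefix product of matrices is unstable. Markov and Shi [17] relate the operation count of contraction to treewidth.

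In this paper we prove three lower bounds. They apply to every division-free, branch-free program that is exact without rounding, in the standard model, when all ranks are at least two. Subtraction, arbitrary constants, and any fixed number of correction steps are allowed.

The first bound concerns work. To resolve the distance between two networks below $\sqrt u$, a program needs at least as many multiplications as the full tensor has entries. The same polynomial can be evaluated unstably, for tensor trains, at a cost linear in $d$. The second bound concerns depth: a stable contraction of a tensor train is essentially sequential, even with unlimited processors. The third concerns precision. To match the effect of storing the cores with unit roundoff $u_\ell$, the best program needs $u\approx u_\ell^{k}$, where $k$ is the strict bramble number of the graph. In particular, a stable program exists only for trees. We are not aware of earlier lower bounds over all such programs for these tasks.

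Section 2 proves the bound on work and section 3 the bounds on depth and precision. Section 4 analyzes orthogonalization on trees and applies the result to iterative refinement. Section 5 discusses what remains open.

### 1.1. Notations

Let $G=(V,E)$ be a connected simple graph with $d\ge2$ vertices. Each vertex $v$ has an outer dimension $n_v\ge1$ and each edge $e$ has a rank $r_e$. A *network* $x$ consists of one core $x_v$ per vertex and represents the tensor

$$
[\![x]\!]_i=\sum_{\alpha}\prod_{v\in V}x_v\big[i_v,(\alpha_e)_{e\ni v}\big],\qquad 1\le i_v\le n_v,\quad 1\le\alpha_e\le r_e .
$$

A single edge gives a low-rank matrix and a path gives TT. The Tucker and HT formats correspond to other trees. We write $p=\prod_v n_v$ for the size of the full tensor, $N$ for the total size of the cores, and $M$ for the size of the largest core. The norm $\|\cdot\|$ is the Frobenius norm.

A *program* is a finite sequence of gates. Each gate is an input entry, a real constant, or the sum, difference, or product of two earlier gates. The program *computes* a polynomial map if its exact outputs equal that map identically. Its *depth* is the largest number of products on a path leading to an output.

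In the standard model [12, sect. 2.2], the result of each arithmetic gate $g$ is multiplied by $1+\delta_g$ with $|\delta_g|\le u$. We let $\operatorname{err}(z,u)$ be the largest norm of the output error on input $z$ over all such $\delta_g$. Overflow and underflow are ignored. Error-free transformations, which use further properties of IEEE arithmetic to simulate a higher precision, lie outside this model.

The effect of perturbing the cores is measured by

$$
S(x,\delta)=\max\big\{\|[\![x']\!]-[\![x]\!]\| : |x'-x|\le\delta|x|\ \text{entrywise}\big\}.
$$

We define $S_F(x,\delta)\ge S(x,\delta)$ in the same way with the constraints $\|x_v'-x_v\|\le\delta\|x_v\|$. A program computing $[\![x]\!]$ has *precision exponent* $q\ge1$ if for every $x$ there is a $C$ such that

$$
\operatorname{err}(x,u)\le C\,S_F(x,Cu^{1/q})\quad\text{for all small }u. \tag{1.1}
$$

It is *stable* if it has exponent 1. Every backward stable or mixed forward–backward stable program is stable in this sense. The definition is deliberately weak, which strengthens the lower bounds. Our upper bounds use $S$ and constants independent of $x$.

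## 2. Measuring the residual without decompression

For two networks of the same shape, let

$$
\nu(x,y)=\big\|[\![x]\!]-[\![y]\!]\big\|^2 .
$$

Orient the edges arbitrarily. A *gauge* $h$ assigns an invertible $r_e\times r_e$ matrix $h_e$ to each edge. The network $h\cdot x$ is obtained by applying $h_e$ to the index $\alpha_e$ of the core at the tail of $e$, and $h_e^{-T}$ to that of the core at its head. Thus $[\![h\cdot x]\!]=[\![x]\!]$.

At a pair $(x,h\cdot x)$, perturbing the cores by $O(u)$ changes $\nu$ by $O(u^2)$. An error of order $u$ in $\nu$ means instead that distances of order $\sqrt u$ cannot be told from zero.

**Theorem 2.1.** *Let $r_e\ge2$ for all $e$, and let a program compute $\nu$ with fewer than $p=\prod_v n_v$ multiplications. Then for almost every $(x,h)$ there are $c,u_0>0$ such that*

$$
\operatorname{err}(z,u)\ge cu
$$

*for all $u\le u_0$ and all $z$ in a neighborhood of $(x,h\cdot x)$. This holds even if additions and subtractions are exact.*

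The proof uses the ideal

$$
I=\{\varphi\in\mathbb R[x,y]:\ \varphi(x,h\cdot x)=0\ \text{for all }x,h\}.
$$

We first show that an accurate program expresses $\nu$ as a short sum of products of elements of $I$. We then show that no such sum is short.

Write $z_v=(x_v,y_v)$, and grade polynomials by their degree in each $z_v$. The ideal $I$ is the kernel of a homomorphism into the field of rational functions of $(x,h)$, so it is prime. The set of pairs $(x,h\cdot x)$ is invariant under scaling each $z_v$, so $I$ contains the multihomogeneous components of its elements.

**Lemma 2.2.** *Let $r_e\ge2$ for all $e$, and let $\varphi\in I$.*

1. *If $\varphi$ has degree at most two in every $z_v$ and does not depend on some $z_w$, then $\varphi=0$.*
2. *If $\varphi$ is homogeneous of degree one in every $z_v$, then $\varphi(x,0)=\ell([\![x]\!])$ for a linear functional $\ell$ on $\mathbb R^p$.*

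*Proof.* For part 1, let $W\neq\emptyset$ be a set of vertices on which $\varphi$ does not depend. We use downward induction on $|W|$. If $W=V$, then $\varphi$ is a constant in $I$, hence zero. Otherwise choose an edge $e$ from some $v\notin W$ to $W$.

Fix all cores of $x$ except $x_v$, and all matrices of $h$ except $h_e$. This fixes every argument of $\varphi$ except $z_v$. Unfold $x_v$ as a matrix $A$ with $r_e$ columns. Then $y_v=KAH$, where $K$ is fixed and invertible, and $H$ is an arbitrary invertible matrix.

The polynomial $(A,B)\mapsto\varphi|_{z_v=(A,KB)}$ therefore vanishes on all matrices $[A\ \ B]=[A\ \ AH]$. These are dense among the matrices of rank at most $r_e$: such a matrix is $C[H_1\ H_2]$ with square blocks $H_1,H_2$, which can be approximated by invertible ones. Since $r_e\ge2$, the polynomial vanishes on every matrix with at most two nonzero entries. It has degree at most two, so it is zero.

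Hence the coefficients of $\varphi$, viewed as a polynomial in $z_v$, belong to $I$. They do not depend on the vertices in $W\cup\{v\}$, so they vanish by induction.

For part 2, write $\varphi=\sum_{U\subseteq V}\varphi_U$, where $\varphi_U$ is linear in $y_v$ for $v\in U$ and in $x_v$ for $v\notin U$. Since $G$ is connected, every scaling $y_v\mapsto t_vy_v$ with $\prod_v t_v=1$ is a gauge. Therefore

$$
\sum_U\Big(\prod_{v\in U}t_v\Big)\varphi_U(x,h\cdot x)=0\qquad\text{whenever }\prod_vt_v=1 .
$$

After one $t_v$ is eliminated, the monomials are distinct Laurent monomials, except that those of $\emptyset$ and $V$ coincide. It follows that $\varphi(x,0)+\varphi(0,h\cdot x)=0$ for all $x,h$. The identity gauge gives $\varphi(0,\cdot)=-\varphi(\cdot,0)$, so $\varphi(\cdot,0)$ is gauge invariant.

The coefficient array of this multilinear form has the outer indices $i$ and two indices for each edge. With all other indices fixed, the two indices of an edge define a matrix that is invariant under conjugation, hence a multiple of the identity. The form is thus $\sum_i\ell_i[\![x]\!]_i$. ∎

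### 2.1. Error analysis

We identify a gate $g$ with its exact value, a polynomial in the inputs. Let $\bar g$ be the derivative of the output with respect to an additive perturbation of $g$. The coefficient of $\delta_g$ in the computed output is then $g\bar g$; this is the classical adjoint expansion of rounding errors [16].

**Lemma 2.3.** *Let $r_e\ge2$ for all $e$. Suppose that a program computes $\nu$ with $s$ product gates, and that $g\bar g\in I$ for each of them. Then*

$$
\nu=\sum_{j=1}^{s}\varphi_j\psi_j,\qquad \varphi_j,\psi_j\in I. \tag{2.1}
$$

*Proof.* Since $d\ge2$, Lemma 2.2 applied to multihomogeneous components shows that $I$ contains no nonzero polynomial of degree at most one. Choose a linear projection $\Pi$ of $\mathbb R[x,y]$ onto $I$ that annihilates all such polynomials. For each product gate $g=ab$, set

$$
\rho_g=\Pi(ab)-a\Pi(b)-b\Pi(a)\in I .
$$

Then $\Pi$ vanishes on inputs and constants, and

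$$
\Pi(a\pm b)=\Pi(a)\pm\Pi(b),\qquad \Pi(ab)=a\Pi(b)+b\Pi(a)+\rho_g .
$$

These are the equations for the first order propagation of perturbations $\rho_g$ injected at the product gates. Since $\nu\in I$, the definition of $\bar g$ gives

$$
\nu=\Pi(\nu)=\sum_{g}\bar g\,\rho_g .
$$

If $\bar g\in I$, the term $\bar g\rho_g$ has the required form. Otherwise $ab\bar g\in I$ and primality imply that one operand, say $a$, lies in $I$. Then $\Pi(a)=a$ and $\Pi(ab)=ab$, so $\bar g\rho_g=(-\bar ga)\,\Pi(b)$, again a product of two elements of $I$. ∎

### 2.2. Complexity analysis

*Proof of Theorem 2.1.* Suppose that $g\bar g\in I$ for all $s<p$ product gates, and take the component of multidegree $(2,\dots,2)$ in (2.1). It is a sum of products of components with multidegrees $m$ and $(2,\dots,2)-m$. By part 1 of Lemma 2.2, such a product vanishes unless both multidegrees are everywhere positive, that is, unless $m=(1,\dots,1)$.

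Setting $y=0$ and applying part 2, we obtain linear functionals $\ell_j,\ell_j'$ such that

$$
\|X\|^2=\sum_{j=1}^s\ell_j(X)\,\ell_j'(X) \tag{2.2}
$$

for every $X=[\![x]\!]$. Since all ranks are at least two, these tensors include every tensor with at most two nonzero entries. Such tensors determine a quadratic form, so (2.2) holds on all of $\mathbb R^p$. But $s<p$ functionals $\ell_j$ have a common nonzero null vector, a contradiction.

Some product gate therefore has $g\bar g\notin I$, and this polynomial is nonzero at $(x,h\cdot x)$ for almost every $(x,h)$. Take $\delta_g=u$ and make all other gates exact. The error is $u\,g\bar g(z)+O(u^2)$, uniformly for $z$ in a compact set. ∎

The failure is generic. It occurs arbitrarily close to any network, however well conditioned, and for gauges arbitrarily close to the identity. Choosing among finitely many cheap programs according to the input does not help, since a finite union of null sets is null.

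For trees the bound is attained up to a factor $O(dM)$. Decompressing both networks, subtracting, and summing squares takes $O(dMp)$ multiplications, and its error is $O(u^2)$ whenever $[\![x]\!]=[\![y]\!]$. For tensor trains with dimensions $n$ and ranks $r\ge2$, the Gram formula costs $O(dnr^3)$, whereas every program with error $o(u)$ at these pairs costs at least $n^d$.

The assumption on the ranks is needed. Suppose all ranks are one and all $n_v=2$. Identify $x_v,y_v$ with complex numbers and write $x_v\overline{y_v}=c_v+\mathrm i s_v$. Then

$$
\nu=\Big|\prod_vx_v-\prod_vy_v\Big|^2+2\Big(\operatorname{Re}\prod_v(c_v+\mathrm is_v)-\prod_vc_v\Big).
$$

The last bracket consists of the terms with a positive even number of factors $s_v$. A recurrence that tracks separately the terms with zero, an odd number, and a positive even number of these factors evaluates it in $O(d)$ operations. At a pair $(x,h\cdot x)$ all $s_v$ vanish and $\prod_v x_v=\prod_v y_v$, so the error is $O(u^2)$. Theorem 2.1 excludes every identity of this kind from rank two onward.

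## 3. Depth and precision of decompression

A *contraction order* is a rooted binary tree with leaf set $V$. Each internal node is a *step* $\{A,B\}$, where $A$ and $B$ are the leaf sets of its two children. The step contracts the tensors of $A$ and $B$ by conventional inner products.

For a set $H$ of steps, let $E(H)$ be the set of edges of $G$ that leave $A$ or leave $B$ for some $\{A,B\}\in H$. Let $\tau(H)$ be the least number of vertices needed to cover $E(H)$. For a single step $t$ we write $E(t)$ and $\tau(t)$.

### 3.1. Error analysis of contraction orders

A *pin* $\pi$ selects one entry in each core of a nonempty set of vertices, whose size we denote by $|\pi|$. Let $[\![x]\!]^\pi$ be the tensor obtained by setting the other entries of these cores to zero. The next lemma averages over random perturbations, as is done to first order in [22].

**Lemma 3.1.** *For all $x$ and $\eta\ge0$,*

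$$
\sum_\pi\eta^{|\pi|}\,\big\|[\![x]\!]^\pi\big\|\le S\big(x,\sqrt{2N}\,\eta\big).
$$

*Proof.* Let $\delta=\sqrt{2N}\eta$, and multiply the entries of $x$ by factors $1\pm\delta$ with independent uniform signs. The tensor changes by $\sum_\pi\delta^{|\pi|}\sigma_\pi[\![x]\!]^\pi$, where $\sigma_\pi$ is the product of the signs selected by $\pi$. The $\sigma_\pi$ are orthonormal, so

$$
\sum_\pi\delta^{2|\pi|}\big\|[\![x]\!]^\pi\big\|^2\le S(x,\delta)^2 .
$$

Moreover $\sum_\pi(2N)^{-|\pi|}\le e^{1/2}-1<1$. The Cauchy–Schwarz inequality gives the result. ∎

**Proposition 3.2.** *Let $0<\eta\le1$. If each step $t$ of a contraction order uses a unit roundoff $u_t\le(\eta/M)^{\tau(t)}/(4d)$, then the error is at most $S(x,\sqrt{2N}\eta)$. In particular, the order has precision exponent $\max_t\tau(t)$.*

*Proof.* Let $C_t$ be a minimum cover of $E(t)$. The inner products of step $t$ have length at most $M^{\tau(t)}$. Each of their terms therefore acquires a factor $1+\theta_t$ with

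$$
|\theta_t|\le2M^{\tau(t)}u_t\le\eta^{\tau(t)}/(2d).
$$

For a fixed $i$, the computed entry is $\sum_\alpha\prod_vx_v\prod_t(1+\theta_t(\alpha))$, where $\theta_t(\alpha)$ depends only on the indices of $E(t)$.

Expand the product over $t$, and consider the term of a nonempty set $H$ of steps. Put $U=\bigcup_{t\in H}C_t$. The factor $\prod_{t\in H}\theta_t$ is constant once an entry is selected in each core of $U$, and its modulus is at most $(2d)^{-|H|}\eta^{|U|}$. The term is thus bounded by

$$
(2d)^{-|H|}\sum_\pi\eta^{|\pi|}\big|[\![x]\!]^\pi_i\big| .
$$

Since $\sum_{H\ne\emptyset}(2d)^{-|H|}<1$, the triangle inequality and Lemma 3.1 give the bound. For the last assertion take $\eta=M(4du)^{1/q}$ with $q=\max_t\tau(t)$. ∎

### 3.2. From arbitrary programs to contraction orders

A general program may mix many orders, and a correction step may cancel the first order effect of a bad one. We must therefore examine rounding errors at several gates at once. The following proof combines this with two standard tools of algebraic complexity, homogeneous components [21] and parse trees [13].

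**Lemma 3.3.** *Let $r_e\ge2$ for all $e$, and let a program of depth $D$ compute $[\![x]\!]$, or just one of its entries, with precision exponent $q$. Let $\mathcal F$ be a set of steps such that $\tau(H)>q|H|$ for every nonempty $H\subseteq\mathcal F$ whose steps occur together in some contraction order. Then there is a contraction order of height at most $D$ with no step in $\mathcal F$.*

*Proof.* Keep one output entry $f(x)$, and set to zero all core entries with other outer indices.

*Expansion into orders.* Introduce an indeterminate $\lambda_v$ for each vertex. For $U\subseteq V$, let $\lambda^U=\prod_{v\in U}\lambda_v$, and let $\varphi_U$ denote the coefficient of $\lambda^U$ in a polynomial $\varphi$. A *label* is a triple $m=(g,A,B)$, where $g$ is a product gate and $A,B\subseteq V$ are disjoint and nonempty. Introduce an indeterminate $t_m$ for each label.

Run the program on the cores $\lambda_vx_v$, with each product gate $g=ab$ modified to return

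$$
\hat g=\hat a\hat b+\sum_{A,B}t_{(g,A,B)}\,\hat a_A\hat b_B\,\lambda^{A\cup B}. \tag{3.1}
$$

For every gate, $\hat g_\emptyset$ is a real constant and $\hat g_{\{v\}}$ is a linear form in $x_v$. For a product gate and $|U|\ge2$,

$$
\hat g_U=\hat a_\emptyset\hat b_U+\hat a_U\hat b_\emptyset+\sum_{\substack{A\sqcup B=U\\A,B\ne\emptyset}}\big(1+t_{(g,A,B)}\big)\hat a_A\hat b_B .
$$

Unfolding this recurrence shows that the coefficient of $\lambda^V$ in the output is

$$
\Phi(x,t)=\sum_{T}w_T(x)\prod_{m\in T}(1+t_m),\qquad \Phi(x,0)=f(x). \tag{3.2}
$$

Here $T$ ranges over contraction orders with a label on each step. The weight $w_T$ is a product of local factors: a constant for the root label, a constant for each parent–child pair of labels, and for each leaf $v$ a linear form in $x_v$ determined by its parent's label. If $w_T\ne0$, the gates on each branch of $T$ lie on a path of the program, so $T$ has height at most $D$.

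For a set $K$ of labels, the coefficient of $\prod_{m\in K}t_m$ in $\Phi$ is $c_K=\sum_{T\supseteq K}w_T$. Let $H$ be the set of steps underlying $K$. We claim that

$$
\tau(H)>q|H|\quad\Longrightarrow\quad c_K=0. \tag{3.3}
$$

Suppose instead that $\tau(H)>q|H|$ and $c_K\ne0$. Then $|K|=|H|$.

*Factorization.* Cut each $T\supseteq K$ at the nodes of $K$. The leaves of each resulting piece are vertices of $G$ and nodes of $K$, and they are determined by $K$. The pieces can be chosen independently, and $w_T$ is the product of their weights. Hence $c_K=\prod_Rc_R$, where $R$ ranges over the vertex sets of the pieces and $c_R$ is a nonzero multilinear form in the cores of $R$. No edge of $E(H)$ has both ends in the same $R$.

*A hard input.* Consider rank-one cores $x_v=\bigotimes_{e\ni v}a_{v,e}$. On each edge $e=vw\in E(H)$ put $a_{w,e}=J_ea_{v,e}$ with $J_e$ skew-symmetric, so that the two vectors are orthogonal. The matrices $J_e$ and all remaining vectors are free parameters.

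Because $r_e\ge2$, either vector of such a pair can be given any value. The cores of any one $R$ thus range over all tuples of rank-one cores. Rank-one cores span all cores, so each $c_R$ is a nonzero polynomial in the parameters. So is their product. Fix such an $x$ with $c_K(x)\ne0$.

For real $\lambda$, let $\lambda x$ have cores $\lambda_vx_v$. Perturb these cores and expand by multilinearity. A term vanishes unless its perturbed vertices cover $E(H)$, since an uncovered edge contributes a zero inner product. Hence $f(\lambda x)=0$ and $S_F(\lambda x,\delta)=O(\delta^{\tau(H)})$. By (1.1),

$$
\operatorname{err}(\lambda x,u)=O(u^{\tau(H)/q})=o(u^{|K|}).
$$

The computed output $\hat f(\lambda x,(\delta_g))$ is a polynomial. It therefore has no term of degree at most $|K|$ in the $\delta_g$. This holds for all real $\lambda$, hence identically in $\lambda$.

*Comparison with rounding errors.* For a polynomial in $(\lambda,t)$, let $\operatorname{ord}$ be its lowest total degree in $t$. This is a valuation, and it extends to rational functions. Since $\operatorname{ord}\hat a_A\ge\operatorname{ord}\hat a$, the sum in (3.1) has order at least $\operatorname{ord}(\hat a\hat b)+1$, and it vanishes if $\hat a\hat b=0$.

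Thus $\hat g=\hat a\hat b(1+\delta_g)$ for a rational function $\delta_g$ of order at least one. Substituting these $\delta_g$ in $\hat f$ shows that the output of the modified run has order greater than $|K|$. So does its coefficient $\Phi(x,t)$. This contradicts $c_K(x)\neq0$ and proves (3.3).

*Removing the steps of $\mathcal F$.* Set $t_m=-1$ if the step of $m$ is in $\mathcal F$, and $t_m=0$ otherwise. By (3.3), $\Phi=c_\emptyset=f\ne0$. By (3.2), $\Phi$ is also the sum of $w_T$ over the orders that avoid $\mathcal F$. One of these has $w_T\ne0$, and its height is at most $D$. ∎

### 3.3. Stability versus parallelism

With all $n_v=1$, contracting a tensor train means evaluating $a^TA_2\cdots A_{d-1}b$. The next theorem therefore also applies to linear recurrences with $2\times2$ matrices.

**Theorem 3.4.** *For a tensor train with $d$ cores and all ranks at least two, every stable program computing $[\![x]\!]$, or one of its entries, has depth at least $\lfloor d/2\rfloor$. There is a stable program of depth $\lceil d/2\rceil$, and a program of depth $\lceil\log_2d\rceil$ with precision exponent 3.*

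*Proof.* Number the vertices $1,\dots,d$, and let edge $j$ join $j$ and $j+1$. For a nonempty proper subset $U\subset V$, let $\operatorname{first}(U)$ and $\operatorname{last}(U)$ be the first and last edges leaving $U$. Assign intervals to a step $\{A,B\}$ as follows, with $A$ and $B$ in either role:

- if $A\cup B\ne V$ and $1\in A$, assign $[\operatorname{first}(A),\operatorname{first}(A\cup B)]$;
- if $A\cup B\ne V$ and $d\in A$, assign $[\operatorname{last}(A\cup B),\operatorname{last}(A)]$;
- if $A\cup B=V$, assign the single interval $[\operatorname{first}(A),\operatorname{last}(A)]$.

The endpoints of an interval assigned to $t$ belong to $E(t)$. In any order, go up from leaf $1$ to the root and then down to leaf $d$. The intervals met on the way follow one another end to end, from $1$ to $d-1$. In an order of height at most $D$ there are at most $2D-1$ of them.

Let $\mathcal F$ consist of the steps with an interval of length at least two. Let $H\subseteq\mathcal F$ be nonempty and contained in one order, and choose one such interval for each of its steps. Their left endpoints and the last right endpoint are $|H|+1$ edges whose numbers differ pairwise by at least two. These edges have no common vertices, so $\tau(H)\ge|H|+1$.

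Lemma 3.3 with $q=1$ gives an order of height at most $D$ whose intervals all have length at most one. Hence $d-2\le2D-1$, that is, $D\ge\lfloor d/2\rfloor$.

Conversely, sweeping inward from both ends has height $\lceil d/2\rceil$ and $\tau(t)=1$ at every step. Recursive halving has height $\lceil\log_2d\rceil$ and $|E(t)|\le3$ at every step. Proposition 3.2 applies to both. ∎

On any rooted tree, absorbing each contracted subtree into its parent gives $\tau(t)=1$. A balanced HT tensor can therefore be decompressed stably in depth $O(\log d)$, while a tensor train cannot.

### 3.4. The precision required by a graph

A *strict bramble* is a family of connected vertex sets, any two of which intersect. Its order is the least number of vertices meeting all its members. The *strict bramble number* $\operatorname{sbn}(G)$, introduced under another name in [14], is the largest such order.

We use the following theorem of Lardas, Protopapas, Thilikos, and Zoros [15]. If $k=\operatorname{sbn}(G)$, there is a tree whose nodes $j$ carry bags $\chi(j)\subseteq V$ of size at most $k$ with two properties. The bags containing any given vertex form a nonempty subtree, and the two ends of each edge lie in the same bag or in adjacent bags.

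**Theorem 3.5.** *Let $r_e\ge2$ for all $e$. The least precision exponent of any program computing $[\![x]\!]$ is $\operatorname{sbn}(G)$, and a contraction order attains it.*

*Proof.* Let $k=\operatorname{sbn}(G)$. For the lower bound we may assume $k\ge2$. Fix a strict bramble of order $k$, and call a set *large* if it contains a member. Then $V$ is large, no singleton is large, and no two disjoint sets are large.

Let $\mathcal F$ consist of the steps $\{A,B\}$ for which $A\cup B$ is large but $A$ and $B$ are not. The large nodes of an order form a path from its root, so every order has exactly one step in $\mathcal F$.

For such a step $t$, none of $A$, $B$, and $V\setminus(A\cup B)$ is large. Each member of the bramble is connected, so it contains both ends of an edge of $E(t)$. A cover of $E(t)$ thus meets every member, and $\tau(t)\ge k$. If $q<k$, Lemma 3.3 would give an order with no step in $\mathcal F$, which is impossible.

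For the upper bound, root the tree of bags. Let $V_j$ be the set of vertices all of whose bags lie in the subtree of $j$. Then $V_j$ is the disjoint union of the sets $V_{j'}$ of its children and of some vertices of $\chi(j)$. Contract these parts in any order, proceeding from the leaves to the root.

Consider an edge leaving $V_{j'}$. Its outer end has a bag at $j$ or in the subtree of $j'$, and it also has a bag outside that subtree. It therefore lies in $\chi(j)$. Thus $\chi(j)$ covers $E(t)$ for every step $t$ performed at $j$, and Proposition 3.2 gives exponent $k$. ∎

A connected graph has $\operatorname{sbn}(G)=1$ exactly when it is a tree [15]. Tensor rings have exponent 2, attained by a sweep around the ring. A $k\times l$ grid with $k\le l$ has exponent $k$: the unions of a row and a column form a strict bramble of order $k$, and the columns serve as bags.

These are worst-case statements. Unlike the inputs in Theorem 2.1, those in Lemma 3.3 are built to have cancellation on prescribed edges.

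## 4. Application to iterative refinement on tree networks

Let $G$ now be a tree, and allow QR factorizations and SVDs. Below, $b$ denotes a quantity bounded by a polynomial in $d$ and in the sizes of the arrays involved. It is independent of their entries and may increase from one occurrence to the next. We use three standard facts, valid with some $\kappa=bu\le1$.

**(a)** Multiplying a core by matrices along its indices has an entrywise error at most $\kappa$ times the same product of absolute values [12, sect. 3.5].

**(b)** Householder QR of $Y$ returns $\hat Q,\hat R$ such that $\|\hat Q-Q\|\le\kappa$ and $\|(Y-Q\hat R)e_j\|\le\kappa\|Ye_j\|$ for all $j$, where $Q$ has orthonormal columns [12, sect. 19.3].

**(c)** A backward stable SVD [10], truncated at relative tolerance $\varepsilon'\le1$, returns factors $\hat Q,\hat R$ such that $\|\hat Q-Q\|\le\kappa$, $\|Y-Q\hat R\|\le(\varepsilon'+\kappa)\|Y\|$, and $\|\hat R\|\le(1+\kappa)\|Y\|$, again with orthonormal columns in $Q$.

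Call a network *$\kappa$-orthogonal* if it has a center such that every other core, unfolded with the edge toward the center indexing the columns, is within $\kappa$ of a matrix with orthonormal columns. Replacing these cores by the orthonormal matrices gives its *shadow* tensor. The shadow has the norm of the center. Expanding over the replaced cores shows that the represented tensor differs from it by at most $(1+\kappa)^d-1$ times that norm.

### 4.1. Orthogonalization of arbitrary cores

The usual sweep roots the tree and treats children before parents. At a vertex $v$ it multiplies $x_v$ by the factors $\hat R_c$ of the children. It unfolds the result as a matrix $\hat Y_v$, with the parent edge indexing the columns, and computes its QR factorization. At the root, $\hat Y_v$ is a single column and is kept as the center.

**Theorem 4.1.** *For every tree network $x$, and under (a) and (b), the sweep returns a $\kappa$-orthogonal network with a shadow $\tilde X$ satisfying*

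$$
\|\tilde X-[\![x]\!]\|\le S\big(x,3\sqrt{2N}\,\kappa\big).
$$

*Proof.* For a nonroot vertex $v$ with children $c_1,\dots,c_k$, define

$$
W_v=(I\otimes W_{c_1}\otimes\dots\otimes W_{c_k})Q_v,\qquad L_v=W_v\hat R_v .
$$

Each $W_v$ has orthonormal columns. At the root, replace $Q_v\hat R_v$ by $\hat Y_v$, so that $L_v=\tilde X$. For an entry $a=(i,\alpha_1,\dots,\alpha_k,\beta)$ of $x_v$, put

$$
s_{v,a}=x_v[a]\;e_i\otimes L_{c_1}e_{\alpha_1}\otimes\dots\otimes L_{c_k}e_{\alpha_k}.
$$

Since $\|L_ce_\alpha\|=\|\hat R_ce_\alpha\|$, facts (a) and (b) give

$$
\Big\|L_ve_\beta-\sum_as_{v,a}\Big\|\le\big(\kappa+\kappa(1+\kappa)\big)\sum_a\|s_{v,a}\|\le3\kappa\sum_a\|s_{v,a}\| ,
$$

where the sums run over the entries with last index $\beta$. Share the discrepancy among the terms in proportion to their norms. This yields matrices $\Theta_{v,a}$ with $\|\Theta_{v,a}\|_2\le3\kappa$ such that

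$$
L_ve_\beta=\sum_a(I+\Theta_{v,a})\,s_{v,a}.
$$

Fix these matrices and expand the recurrence, choosing either $I$ or $\Theta$ at each vertex. Choosing $I$ everywhere gives $[\![x]\!]$. The remaining terms are indexed by pins $\pi$, which record the vertices where $\Theta$ is chosen and the entry used at each.

The term of $\pi$ is $[\![x]\!]^\pi$ multiplied by the selected matrices $\Theta_{v,a}$, descendants first, each acting on the outer indices of its subtree. Its norm is at most $(3\kappa)^{|\pi|}\|[\![x]\!]^\pi\|$. Lemma 3.1 completes the proof. ∎

Apply the sweep to the block diagonal network representing $[\![x]\!]-[\![y]\!]$. The norm of the center gives the distance with error $O(u)$, and hence $\nu$ with error $O(u^2)$ when the two tensors coincide. For tensor trains this costs $O(dnr^3)$ operations. By Theorem 2.1, no division-free program achieves this with fewer than $n^d$ multiplications when $r\ge2$.

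### 4.2. The kernels of iterative refinement

The error analysis of truncation on orthogonalized networks is treated in [3]. We include a short version in order to combine it with Theorem 4.1.

A *move* unfolds the center as a matrix $Y$ and factors it by (c) with a tolerance $\varepsilon_j$, or by (b) with $\varepsilon_j=0$. It keeps $\hat Q$ as a core. The new center is $\hat R$, either alone or multiplied into the neighboring core.

The tensor kernel LRA of [2] applies moves to a full tensor. We take RECOMPRESS to be the sweep followed by moves along a traversal of the tree. Each uses at most $2d$ moves, with $\sum_j\varepsilon_j\le\varepsilon\le1$. We take DECOMPRESS to absorb subtrees into their parents.

**Corollary 4.2.** *Under (a)–(c), there is a $b$ such that, if $bu\le1$, the errors of these kernels on any full tensor $X$ and any tree network $x$ are at most*

$$
\begin{aligned}
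&(\varepsilon+bu)\|X\| &&\text{for LRA},\\
&S(x,bu) &&\text{for DECOMPRESS},\\
&(\varepsilon+bu)\|[\![x]\!]\|+3S(x,bu) &&\text{for RECOMPRESS}.
\end{aligned}
$$

*Proof.* The second bound is Proposition 3.2. Let $r$ bound all ranks. Replacing $Y$ by $Q\hat R$ changes the shadow by at most $(\varepsilon_j+\kappa)\|Y\|$. Multiplying $\hat R$ into a neighbor adds at most $(2+\sqrt r)\kappa\|\hat R\|$.

With $\kappa'=7\sqrt r\,\kappa$, a move thus changes the shadow by at most $(\varepsilon_j+\kappa')\|Y\|$ and multiplies its norm by at most $1+\kappa'$. The total relative change is at most $(1+\kappa')^{2d}(\varepsilon+2d\kappa')$. Passing from the final shadow to the represented tensor gives a relative error at most $\varepsilon+bu$. This proves the first bound. The third follows by applying the same estimate to $\tilde X$ and using Theorem 4.1. ∎

These bounds give the convergence of [2, Algorithm 2.1] on trees without any hypothesis on the tensor kernels. Let LRA use $\varepsilon_\ell$ and $u_\ell\ge u$, and let the scalings be powers of two, applied to the center when the object is a network. Both the iterate $F_i$ and its correction $F_E$ are then $bu_\ell$-orthogonal.

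For such a network, expansion over the perturbed cores gives $S(x,\delta)\le b\delta\|[\![x]\!]\|$ when $b\delta$ and $bu_\ell$ are small. Entrywise perturbations preserve zero blocks, so $S$ is subadditive over block diagonal sums. The $S$ terms in one iteration are therefore at most $bu(\|F_i\|+\|F_E\|)$.

Put $\phi=\varepsilon_\ell+bu_\ell$ and $\xi=2\varepsilon+bu$, and suppose that both are at most $1/4$. If $\|X-F_i\|\le\|X\|$, then $F_i$, $F_E$, and their sum have norm at most $2\|X\|$. Adding the errors of the kernels and of the subtraction gives

$$
\|X-F_{i+1}\|\le\phi\|X-F_i\|+\xi\|X\| .
$$

By induction, $\|X-F_k\|\le(\phi^{k+1}+2\xi)\|X\|$.

## 5. Conclusion

For exact division-free programs in the standard model, and ranks at least two, stability has three unavoidable costs. An accurate residual norm requires as many multiplications as there are tensor entries. A stable tensor-train contraction requires linear depth. A general contraction requires $\operatorname{sbn}(G)$ times as many digits as the cores. On trees, orthogonalization removes the first cost, and its error is bounded by the effect of perturbing the cores by a polynomial multiple of $u$.

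The lower bounds are asymptotic as $u\to0$ for a fixed program. They do not quantify the constant in Theorem 2.1, and they do not cover iterations whose length grows with the precision. We also leave open the least depth for precision exponents strictly between 1 and 3, and the extent to which divisions and pivoting can improve on Theorems 3.4 and 3.5.
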